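# Instance-Optimal Pliable Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Pliable rejection sampling turns $n$ evaluations of an $s$-Hölder density on $[0,1]^d$ into $n-o(n)$ samples that are i.i.d. with probability $1-\delta$. Its guarantee is set by the assumed smoothness $s$, however regular the target really is. We present *multilevel pliable sampling* (MPS), which measures the roughness of a positive target and decides how many samples it can certify. For $s<d/2$ and a target of unknown smoothness $t\ge s$, it returns at least a constant times
$$\min\Big\{n^{d/(d-t)_+},\ \max\big\{n^{d/(d-s)},\ n^{1+2s/d}\,\delta^{2-4s/d}\big\}\Big\}$$
samples. This is optimal in both $n$ and $\delta$ among all randomized samplers. More generally, for every $s$ and every target, MPS matches the best sampler designed for the roughness profile of that target, up to logarithmic factors in the budget and in $\delta$.

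## 1. Introduction

When a density $f$ is expensive to evaluate, the efficiency of a sampler is the number of independent draws it obtains from $n$ evaluations. Erraqabi, Valko, Carpentier and Maillard (2016) studied this number for *pliable rejection sampling* (PRS), which builds an envelope from a kernel estimate of $f$. Their main result, Theorem 2, assumes a known lower bound $s\le2$ on the smoothness. With probability $1-\delta$, it gives
$$n\Big[1-O\big(\log(nd/\delta)/n\big)^{s/(3s+d)}\Big]$$
i.i.d. samples. For $s\le 1$ and $f$ bounded below, Achddou et al. (2019) reduced the expected number of rejections to $O(n^{1-s/d}\log^2n)$. They also showed that this is nearly optimal for samplers that evaluate every proposal.

A sampler need not evaluate the points it returns. Devroye (1989) obtained a sublinear number of evaluations for several univariate classes, including Lipschitz densities. Awan and Rao (2023) combined adaptive envelopes with the classical squeeze method for log-Hölder densities. In our setting a squeeze gives order $n^{1+s/d}$ samples (Section 3.4).

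These guarantees are governed by the smoothness that the user can vouch for, which is usually pessimistic. One can instead estimate an envelope from observed values, as in the empirical supremum method of Caffo, Booth and Davison (2002). But $n$ evaluations can miss a rough region of volume $1/n$, and a much larger sample will visit that region many times. A similar obstruction limits adaptive confidence sets (Low, 1997; Robins and van der Vaart, 2006).

This paper determines how much of the actual regularity of $f$ can safely be used. MPS is valid for every target in the assumed class and returns polynomially more samples than the squeeze. It is *instance-optimal* up to logarithms: it competes with samplers that are told, at every scale, how many cells have each degree of roughness. We give its rates explicitly for unknown Hölder smoothness and for Sobolev balls, with matching lower bounds. These also show that samplers with a small failure probability can adapt, while exact samplers cannot.

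Several ingredients are classical. Our local update is a maximal coupling, related to the acceptance-complement method (Kronmal and Peterson, 1981). It is evaluated lazily, as in retrospective sampling (Beskos, Papaspiliopoulos and Roberts, 2006). We use Poisson thinning (Lewis and Shedler, 1979) and spread the budget over scales as in multilevel Monte Carlo (Heinrich, 1998; Giles, 2008). Adding a worst-case observation to an empirical risk is borrowed from conformal risk control (Angelopoulos et al., 2024). Comparing algorithms over rearrangements of an instance follows Afshani, Barbay and Chan (2009). The exponent $1+2s/d$ corresponds to Bakhvalov's (1959) rate for randomized integration.

## 2. Setting

Let $f$ be a positive, possibly unnormalized, function on $[0,1]^d$. A *sampler with budget $n$* is any randomized algorithm that evaluates $f$ at no more than $n$ adaptively chosen points and returns $Y_1,\dots,Y_{\hat n}$. Only evaluations are counted.

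The sampler is *$\delta$-valid at $f$* if it can be coupled with an i.i.d. sequence $(Y_i')$ of density $f/\int f$, independent of $\hat n$, so that
$$\mathbb P(Y_i=Y_i'\text{ for all }i\le\hat n)\ge1-\delta .$$
This formalizes the guarantee of PRS. Our question is:

> How large can $\hat n$ be at a given target, if the sampler must be $\delta$-valid at every target that the assumptions allow?

### 2.1 Assumption on the target density

Write $f\in\mathcal H(t,L)$ if for each $x$ there is a polynomial $p_x$ of degree less than $t$ with $|f(y)-p_x(y)|\le L\|y-x\|_2^t$ for all $y\in[0,1]^d$. For $t\le2$ this is the Taylor condition used by PRS.

**Assumption 1.** For known $s>0$ and $L\ge2$, the target belongs to
$$\mathcal F=\mathcal F(s,L)=\{f\in\mathcal H(s,L):1/L\le f\le L\}.$$

Section 3.4 removes the need to know the bounds on $f$. Unless stated otherwise, "$\delta$-valid" means $\delta$-valid at every $f\in\mathcal F$.

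Put $\alpha=s/d$. Constants, the symbols $\lesssim$ and $\asymp$, and the phrase "$n$ large" depend on $s,d,L$, and on $t,L',r$ where these appear. They do not depend on $f$, nor on $\delta$ unless it is declared fixed.

### 2.2 Interpolation and roughness

Let $R=\lceil s\rceil+d$. Level $j$ consists of the $m_j=2^{jd}$ dyadic cells of side $2^{-j}$. Each cell carries a grid of $\nu=(4R+1)^d$ equispaced *nodes*, including its corners. On each cell, $P_jf$ is the interpolant of degree at most $4R$ in each variable. Let $\varphi_z$ be the Lagrange basis of a cell and $\Lambda=\sup\sum_z|\varphi_z|$.

Interpolation reproduces $p_x$. Hence, for $f\in\mathcal H(t,L')$ and $t\le R$,
$$\|f-P_{j-1}f\|_\infty\le(1+\Lambda)L'(2\sqrt d)^t\,2^{-jt}.\tag{1}$$
Let $B_j\asymp m_j^{-\alpha}$ be the right side for $(t,L')=(s,L)$. For a cell $Q$ of level $j\ge 1$, define its *detail* and the size of that detail by
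$$w_Q=(P_jf-P_{j-1}f)|_Q,\qquad \Delta_Q(f)=\max_{z\text{ node of }Q}|w_Q(z)|\le B_j .$$
To *open* $Q$ is to evaluate $f$ at the nodes of $Q$ and of its parent. This costs at most $2\nu$ evaluations and reveals $P_{j-1}f|_Q$ and $w_Q$.

Let $v_j^f(y)$ be the fraction of level-$j$ cells with $\Delta_Q(f)>y$.

**Definition 1.** A function $g\in\mathcal F$ is *no rougher than* $f$, written $g\preceq f$, if $v_j^g(y)\le v_j^f(y)$ for all $j\ge1$ and $y\ge0$. Let $T^\star(f,n,\delta)$ be the supremum of the integers $T$ for which some $\delta$-valid sampler with budget $n$ has $\mathbb P_g(\hat n\ge T)\ge1/2$ for all $g\preceq f$.

The sampler in this definition may be designed with full knowledge of $f$. Asking it to succeed on all $g\preceq f$ prevents it from relying on a stored copy of $f$.

## 3. Algorithm and results

We first bound the error caused by shrinking large details. We then describe MPS and analyze it.

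Write $\mathrm{Poi}(\lambda)$ for the law of the Poisson process with intensity $\lambda$. The Hellinger affinity of two such laws is $\exp(-\frac12\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2)$, so
$$\mathrm{TV}(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda'))\le\|\sqrt\lambda-\sqrt{\lambda'}\|_2 .\tag{2}$$
If $X$ is Poisson or a sum of independent $[0,1]$-valued variables, Chernoff's bounds give
$$\mathbb P(X>2\mathbb EX+x)\le e^{-x},\qquad\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}.\tag{3}$$

### 3.1 Uniform bounds for the clipping error

Clipping at height $A\ge 0$ replaces $w_Q$ by $(A/\Delta_Q)w_Q$ whenever $\Delta_Q>A$. At level $j$, the resulting $L_2$ error is at most $\Lambda e_j(A)$, where
$$e_j(A)^2=\frac1{m_j}\sum_Q(\Delta_Q-A)_+^2=\int_A^{\infty}2(y-A)\,v_j^f(y)\,dy .$$
Open $k_j$ independent uniform cells $Q_1,\dots,Q_{k_j}$ of level $j$, and set
$$\hat e_j(A)^2=\frac1{k_j}\Big[(B_j-A)_+^2+\sum_{i=1}^{k_j}(\Delta_{Q_i}-A)_+^2\Big].$$
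The first term accounts for rough cells that may have been missed.

**Theorem 1** (proved in Appendix A). *For $f\in\mathcal F$ there is a random variable $\xi_j$, with mean bounded by a universal constant, such that $e_j(A)^2\le\xi_j\,\hat e_j(A)^2$ simultaneously for all $A\ge0$.*

### 3.2 Multilevel pliable sampling

MPS draws a large Poisson sample from a coarse interpolant and corrects it one level at a time. In each cell it accepts or rejects all the points together. The next lemma shows that this rarely requires opening the cell.

**Lemma 1.** *Let $Q$ be a cell, $\tau>0$, $\mu=\tau|Q|$, $A\ge0$ and $0<\varepsilon\le1/(4L)$. Let $p_0,p,w$ be polynomials on $Q$ of degree at most $4R$ in each variable, with*
$$\tfrac1{2L}\le p_0,p\le2L,\qquad|p-p_0|\le\varepsilon,\qquad|w|\le\varepsilon,\qquad|w|\le A\text{ at the nodes}.$$
*There is a procedure, given $p_0,A,\varepsilon,\tau$, that turns $\Pi\sim\mathrm{Poi}(\tau p)$ into a sample of $\mathrm{Poi}(\tau(p+w))$. It consults $p$ and $w$ with probability at most $CA(\min\{\mu,\sqrt\mu\}+\varepsilon\mu)$.*

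*Proof.* Call the two laws $\mathsf P$ and $\mathsf P'$. Their likelihood ratio is
$$D(\Pi)=e^{-\tau\int_Qw}\prod_{x\in\Pi}\big(1+w(x)/p(x)\big).$$
Since $|w/p|\le1/2$ and $|w|\le\min\{\varepsilon,\Lambda A\}$,
$$\log(1+w/p)\ge w/p-(w/p)^2\ge w/p_0-8L^2\Lambda A\varepsilon .$$
Expanding $w=\sum_zw(z)\varphi_z$ gives $D\ge e^{-AH}\ge1-AH$, where
$$H(\Pi)=\sum_z\Big|\sum_{x\in\Pi}\frac{\varphi_z(x)}{p_0(x)}-\tau\int_Q\varphi_z\Big|+8L^2\Lambda\varepsilon\,|\Pi|.$$
The quantity $H$ involves neither $p$ nor $w$.

Draw $U$ uniformly from $[0,1]$. If $U\le1-AH$, keep $\Pi$. Otherwise consult $p$ and $w$. Keep $\Pi$ if $U\le D$, and replace it by a draw from the normalized measure $(\mathsf P'-\mathsf P)_+$ if $U>D$. For this draw, propose from $\mathsf P'$ and accept with probability $(1-1/D)_+$.

The configuration is kept exactly when $U\le D$. The output therefore has law $\min(\mathsf P,\mathsf P')+(\mathsf P'-\mathsf P)_+=\mathsf P'$.

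The probability of consulting is at most $A\,\mathbb EH$. The sum $\sum_{x}\varphi_z(x)/p_0(x)$ has mean $\tau\int\varphi_zp/p_0$, which is within $C\varepsilon\mu$ of $\tau\int\varphi_z$. Its variance and its first absolute moment are both $O(\mu)$, so its mean absolute deviation is $O(\min\{\mu,\sqrt\mu\})$. Finally, $\mathbb E|\Pi|\le2L\mu$. ∎

We now fix the parameters.

- $j_0$ is the last level with $\nu m_{j_0}\le n/4$.
- $J$ is the first level with $B_J\le n^{-1-2\alpha}$, so $J\lesssim\log n$.
- $j_*$ is the smaller of $J$ and the first level with $m_j\ge n/\delta^2$.

For $j_0<j\le J$, put
$$\pi_j=(1+|j-j_*|)^{-2},\qquad k_j=\Big\lfloor\frac{\pi_jn}{32\nu}\Big\rfloor,\qquad W_j(T)=\min\{T,\sqrt{Tm_j}\}.$$
Sums over $j$ run over these levels. Note that $\sum_j\pi_j<4$. Let $c_*>0$ be a small constant, fixed in the proof of Theorem 2.

**Algorithm 1 (MPS).** Parameters: $s,L,n,\delta$.

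1. **Initial evaluations.** Compute $P_{j_0}f$. At each level $j_0<j\le J$, open $k_j$ random cells and form $\hat e_j$.
2. **Choosing the sample size.** Let $A_j(T)$ be the smallest $A\ge0$ with $\sqrt T\,\hat e_j(A)\le c_*\pi_j\delta$. Take the largest integer $T\in[n,n^{1+2\alpha}]$ such that
$$\sum_jA_j(T)\,W_j(T)\le c_*n .\tag{4}$$
3. **Generating the samples.** Put $\tau=2LT$ and draw from $\mathrm{Poi}(\tau P_{j_0}f)$. For $j=j_0+1,\dots,J$, apply Lemma 1 independently in every level-$j$ cell. Use $p_0=P_{j_0}f$, $p=P_{j-1}f$, $\varepsilon=2B_{j_0}$ and $A=A_j(T)$, and let $w$ be the detail clipped at $A$. Open a cell only when the procedure consults $p$ and $w$.
4. **Final correction.** Delete each point $x$ with probability $B_J/P_Jf(x)$. Draw candidates from $\mathrm{Poi}(2\tau B_J)$, evaluate $f$ at them, and add each with probability $(f-P_Jf+B_J)/(2B_J)$.
5. **Output.** Order the points at random and return the first $\hat n=T$. If there are too few points, or if an earlier step is about to exceed the budget, return $T$ arbitrary points instead.

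Since $\hat e_j(B_j)=0$, we always have $A_j(T)\le B_j$. At $T=n$ the left side of (4) is thus $O(n^{1-\alpha})$. For large $n$, Step 2 is therefore well defined and $\hat n\ge n$.

### 3.3 Analysis

Define
$$M(n,\delta)=\begin{cases}\max\{n^{1/(1-\alpha)},\ n^{1+2\alpha}\delta^{2-4\alpha}\},&\alpha<1/2,\\ n^{1+2\alpha},&\alpha\ge1/2.\end{cases}$$
In both cases $M\le n^{1+2\alpha}$. We read $n^{d/(d-t)_+}$ as $+\infty$ when $t\ge d$. Our main result is the following.

**Theorem 2.** *Let $n$ be large and $e^{-\sqrt n}\le\delta<1$. For every $f\in\mathcal F$, MPS has these properties.*

*(a) It uses at most $n$ evaluations and is $\delta$-valid at $f$.*

*(b) If $f\in\mathcal H(t,L')$, for some $t\ge s$ and $L'$ unknown to the algorithm, then with probability one*
$$\hat n\ge c\,\min\{M(n,\delta),\ n^{d/(d-t)_+}\}.$$
*When $s=d/2$, the right side is divided by $\log^2n$.*

*(c) With probability at least $1-1/n$,*
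$$\hat n\ge T^\star\Big(f,\ \Big\lfloor\frac n{\log^2n}\Big\rfloor,\ \frac\delta{\log^3n}\Big).$$

*Proof.* **(a)** Step 1 uses at most $n/4+2\nu\sum_jk_j\le n/2$ evaluations. Condition on its outcome, which fixes $T$ and $A_j=A_j(T)$.

For $j\ge j_0$ we have $\|P_jf-f\|_\infty\le B_{j_0}$. The hypotheses of Lemma 1 therefore hold for large $n$. Moreover, $m_j\gtrsim n$ and $T\le n^{1+2\alpha}$ give
$$\varepsilon\sqrt\mu\lesssim n^{-\alpha}\sqrt{T/n}\le1 .$$
Hence $\varepsilon\mu\lesssim\min\{\mu,\sqrt\mu\}$.

Suppose the input to level $j$ has law $\mathrm{Poi}(\tau P_{j-1}f)$. The cells are then independent. The number of opened cells is a sum of independent indicators, with mean at most $CA_jW_j(T)$. The output has law $\mathrm{Poi}(\tau\tilde p_j)$, where $\tilde p_j$ is $P_{j-1}f$ plus the clipped details. By (2), this law is within total variation $C\sqrt T\,e_j(A_j)$ of $\mathrm{Poi}(\tau P_jf)$.

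Consider an ideal run with no budget limit. After each level $j$, it uses a maximal coupling to replace the configuration by one with law $\mathrm{Poi}(\tau P_jf)$. Every level then receives an input with the correct law. The probability that some replacement changes the configuration is at most
$$\mathcal E=C\sqrt T\sum_je_j(A_j)\le Cc_*\delta\sum_j\pi_j\sqrt{\xi_j},$$
by Theorem 1 and the definition of $A_j$.

In the ideal run, Step 4 superposes independent Poisson processes with intensities $\tau(P_Jf-B_J)$ and $\tau(f-P_Jf+B_J)$. The result has law $\mathrm{Poi}(\tau f)$. Given their number, its randomly ordered points are i.i.d. with density $f/\int f$. Extend them by fresh draws to an infinite i.i.d. sequence $(Y_i')$. Since $\tau\int f\ge2T$, there are fewer than $T$ points with probability at most $e^{-n/4}$.

Step 4 evaluates a Poisson number of candidates, with mean at most $4L$. Apply (3) with $x=2\sqrt n$ to this number and to each level. By (4), outside an event of probability $(J+1)e^{-2\sqrt n}$, Steps 3 and 4 of the ideal run use at most $Cc_*n+CJ\sqrt n$ evaluations.

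None of these constants depends on $c_*$. Fix $c_*$ so small that $\mathbb E\mathcal E\le\delta/2$ and that the last count is at most $n/2$ for large $n$. Then MPS returns $Y_1',\dots,Y_T'$ except with probability at most
$$\delta/2+e^{-n/4}+(J+1)e^{-2\sqrt n}\le\delta .$$
The conditional law of $(Y_i')$ does not depend on Step 1, so this sequence is independent of $\hat n$.

**(b)** Let $T$ be the integer part of the claimed bound with a small constant $c'$ in place of $c$. As $\hat n\ge n$, we may assume $T\ge n$. It suffices to check (4).

If $\alpha\ge1/2$, use $A_j(T)\le B_j$. The sum in (4) is at most $C\sqrt T\sum_jm_j^{1/2-\alpha}$. This is $O(\sqrt T\,n^{1/2-\alpha})$ for $\alpha>1/2$ and $O(\sqrt T\log n)$ for $\alpha=1/2$. Both are $O(\sqrt{c'}\,n)$.

Now let $\alpha<1/2$, and put
$$t_*=\frac{2sd}{d+2s}\in(s,d/2).$$
Since $d/(d-t_*)=1+2\alpha$, the claimed rate is the same for all $t\ge t_*$. The polynomials $p_x$ are uniformly bounded on the cube, and so are their coefficients. Truncating their expansions at $x$ shows that $\mathcal F\cap\mathcal H(t,L')\subset\mathcal H(t_*,C)$ for $t>t_*$. We may thus assume $t\le t_*$.

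Summing geometric series on either side of $m_j=T$ gives
$$\sum_jm_j^{-b}\,W_j(T)\lesssim T^{1-b}\qquad\text{for fixed }b\in(0,1/2).\tag{5}$$
If $M=n^{1/(1-\alpha)}$, then (4) follows from $A_j(T)\le B_j$ and (5) with $b=\alpha$.

Otherwise $T\le c'n^{1+2\alpha}\delta^{2-4\alpha}$. The levels $j\le j_*$ contribute at most
$$\sum_{j\le j_*}B_j\sqrt{Tm_j}\lesssim\sqrt T\,(n/\delta^2)^{1/2-\alpha}\le\sqrt{c'}\,n .$$
For $j>j_*$, (1) bounds every $\Delta_Q$ by $A_j'=Cm_j^{-t/d}$. Only the first term of $\hat e_j(A'_j)^2$ remains. Since $m_{j_*}\ge n/\delta^2$ whenever such levels exist,
$$T\,\hat e_j(A_j')^2\le\frac{TB_j^2}{k_j}\lesssim\frac{c'\delta^2\,2^{-2s(j-j_*)}}{\pi_j}.$$
For small $c'$, this is at most $c_*^2\pi_j^2\delta^2$ at all these levels. Hence $A_j(T)\le A_j'$. By (5), they contribute $O(T^{1-t/d})=O((c')^{1-t/d}n)$, and (4) follows.

Part (c) is proved in Appendix B. ∎

The next theorem shows that the rate in (b) is optimal. It also shows that $M$ is a ceiling at each individual target in the smaller class $\mathcal F(s,L/2)$.

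**Theorem 3** (proved in Appendix A). *There is $\delta_0>0$ such that, for large $n$ and $0\le\delta\le\delta_0$, every $\delta$-valid sampler with budget $n$ satisfies the following.*

*(a) For every $f\in\mathcal F(s,L/2)$, we have $\mathbb P_f(\hat n\ge CM(n,\delta))<1/2$.*

*(b) Given $t\ge s$ and $L'>0$, there is $g\in\mathcal F\cap\mathcal H(t,L')$ with*
$$\mathbb P_g\big(\hat n\ge C\min\{M(n,\delta),n^{d/(d-t)_+}\}\big)<1/2 .$$

### 3.4 Discussion

**The range of adaptation.** Fix $\delta$ and let $s<d/2$. For $s\le t\le t_*$, MPS attains $n^{d/(d-t)}$, which is optimal even when $t$ is known. Smoothness beyond $t_*$ cannot be exploited. For example, take a target assumed Lipschitz in dimension $4$. PRS returns fewer than $n$ samples and a squeeze returns order $n^{5/4}$. MPS returns at least order $n^{4/3}$, and order $n^{3/2}$ if the target happens to have smoothness $4/3$.

**The role of $\delta$.** The guarantee of PRS depends logarithmically on $\delta$. For $s<d/2$ and smooth targets, the optimal dependence is polynomial down to $\delta=n^{-s/(2(d-s))}$. Below this value the optimal order is $n^{d/(d-s)}$. An exact sampler cannot exceed that order even at the constant density.

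**Unknown bounds and targets with zeros.** Suppose only that $f\ge0$, $\int f>0$ and $f\in\mathcal H(s,L)$. Compute $P=P_{j_0}f$ and put $B=B_{j_0}$, so that $|f-P|\le B$.

If $\min P\ge2B$, then $P/2\le f\le3P/2$. This certifies $f\in\mathcal F(s,L_1)$ for a computable integer $L_1$. If $n$ is large enough for $L_1$, run MPS with budget $\lfloor n/2\rfloor$.

In all other cases, use a squeeze with $\tau=n/(16B)$. Draw from $\mathrm{Poi}(\tau(P-B)_+)$. Add candidates from $\mathrm{Poi}(2\tau B)$, each with probability $(f-(P-B)_+)/(2B)$. The result is $\mathrm{Poi}(\tau f)$, which has order $n^{1+\alpha}\int f$ points. By (3), the budget is exceeded with probability at most $e^{-n/2}$.

The choice of branch is a deterministic function of $f$, so validity is preserved. For a fixed positive $f$, the first branch is taken for all large $n$, with $L_1$ bounded. The rates of Theorem 2(b) therefore hold for every positive target covered by the main theorem on PRS.

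### 3.5 Case of a Sobolev density

Clipping also helps when $f$ is rough on a small set. Let $t$ be a positive integer and $2<r<\infty$, and suppose that $s=t-d/r\in(0,d/2)$. This $s$ is the exponent of the Sobolev embedding. For $L'>0$, put
$$\mathcal S=\{f\in\mathcal F:\|D^tf\|_{L^r}\le L'\},\qquad\gamma=\min\Big\{1+2\alpha,\ \frac{r-2}{(r-2-\alpha r)_+}\Big\}.$$

**Corollary 1** (proved in Appendix B). *Fix $\delta\in(0,\delta_0]$ and $\gamma'>1$, and let $n$ be large. If $\gamma'<\gamma$, then at every $f\in\mathcal S$, MPS returns at least $n^{\gamma'}$ samples with probability at least $1-1/n$. If $\gamma'>\gamma$, then every sampler with budget $n$ that is $\delta$-valid on $\mathcal S$ has $\mathbb P_g(\hat n\ge n^{\gamma'})<1/2$ for some $g\in\mathcal S$.*

The exponent $\gamma$ strictly exceeds the exponent $1/(1-\alpha)$ available from Hölder smoothness alone. For densities on the square with gradient in $L^4$, these are $3/2$ and $4/3$.

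## 4. Conclusion

MPS replaces the $n-o(n)$ guarantee of PRS by a superlinear number of samples that adapts to the target. This number is instance-optimal up to logarithmic factors in the budget and in $\delta$. Over Hölder classes of unknown smoothness it is optimal up to constants, except at $s=d/2$, where a factor $\log^2n$ remains. The constants grow rapidly with $d$, and we have not optimized the arithmetic cost. Instance-optimality for targets with zeros is left open.

## Appendix A. Proofs of the uniform bound and the lower bounds

### A.1 Proof of Theorem 1

Write $k=k_j$ and $v=v_j^f$. Order the cells by decreasing $\Delta_Q$ and select them using independent uniform variables $U_1,\dots,U_k$. Then $\Delta_{Q_i}>y$ exactly when $U_i\le v(y)$. Put
$$N(x)=\#\{i:U_i\le x\},\qquad\xi_j=\sup_{0\le x\le1}\frac{kx}{1+N(x)}.$$
For $A\ge B_j$ both errors vanish. For $A<B_j$,
$$e_j(A)^2\le\frac{\xi_j}k\int_A^{B_j}2(y-A)\big(1+N(v(y))\big)\,dy=\xi_j\,\hat e_j(A)^2 .$$

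The ratio defining $\xi_j$ is at most $1$ when $kx<1$. When $2^l\le kx<2^{l+1}$, it is at most $2^{l+1}$, and it is at most $4$ unless $N(2^l/k)\le2^{l-1}$. By (3),
$$\mathbb E\xi_j\le4+\sum_{l\ge0}2^{l+1}e^{-2^l/8}<\infty.\qquad∎$$

### A.2 Hidden bumps

Let
$$q(x)=x^{R-1}(1-x)^{R-1}\prod_{l=0}^{2R}\Big(x-\frac l{2R}\Big).$$
This polynomial has degree $4R-1$, vanishes to order $R$ at $0$ and $1$, and satisfies $q(1-x)=-q(x)$. Let $\psi$ be $\prod_iq(x_i)$, normalized to have supremum norm one on the cube. Let $\psi_Q$ be its copy on a cell $Q$, extended by zero.

A signed sum $G=\sum\pm\psi_Q$ over $K$ distinct cells of level $j$ has two properties.

*Smoothness.* Its derivatives of order $i\le R$ are bounded by $C2^{ji}$, in the weak sense for $i=R$. Let $t\le R$ and $i=\lceil t\rceil-1$. Over a distance $h$, the derivatives of order $i$ vary by at most $C2^{ji}\min\{1,2^jh\}\le C2^{jt}h^{t-i}$. Thus $G\in\mathcal H(t,C2^{jt})$. Fix $c_1\le1/L$ so small that $f_0+yG\in\mathcal F$ whenever $f_0\in\mathcal F(s,L/2)$ and $0<y\le c_1m_j^{-\alpha}$.

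*Details.* $G$ vanishes at all nodes of levels below $j$, and $P_iG=G$ for $i\ge j$. Hence $1+yG$ has details of size at most $y$ on its $K$ cells, and all its other details vanish.

**Lemma 2.** *There are constants $C_1\ge64$ and $\delta_0>0$ with the following property. Let $f_0\in\mathcal F(s,L/2)$ and $0\le\delta\le\delta_0$. Let $m=m_j$, and suppose that positive integers $n,T,K$ and a real $y>0$ satisfy*
$$m\ge C_1n,\qquad\frac m{64n}\le K\le m,\qquad y\le c_1m^{-\alpha},\qquad y\min\{T,\sqrt{Tm}\}\ge C_1n,\tag{6}$$
$$Ty^2K/m\ge C_1\delta^2 .\tag{7}$$
*Consider a sampler with budget $n$ that is $\delta$-valid at all functions $g=f_0+yG$ with $K$ bumps at level $j$. Then:*

*(i) $\mathbb P_g(\hat n\ge T)<1/4$ for one of these functions;*

*(ii) if $K\le m/(32n)$, then $\mathbb P_{f_0}(\hat n\ge T)<1/2$.*

*Proof.* Form $K$ disjoint blocks of $b=\lfloor m/K\rfloor\ge m/(2K)$ cells. Independently in each block $i$, choose a uniform cell $Q_i$ and a uniform sign $\sigma_i$. Put $g=f_0+y\sum_i\sigma_i\psi_{Q_i}$, so that $\int g=\int f_0$. We will show that, averaged over $g$,
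$$\mathbb P(\hat n\ge T)<1/4.\tag{8}$$

**Step 1: few bumps are found.** A cell is *visited* when an evaluation falls in its interior, and a bump is *found* when its cell is visited. An unfound bump is conditionally uniform over the unvisited cells of its block. While fewer than $b/2$ cells of a block have been visited, an evaluation finds its bump with probability at most $2/b$. At most $2n/b$ blocks ever reach $b/2$ visited cells. The number $F$ of found bumps thus satisfies
$$\mathbb EF\le4n/b\le8nK/m .\tag{9}$$
The runs on $g$ and $f_0$ agree when $F=0$. Hence (8) implies (i), and (8) with (9) implies (ii).

**Step 2: a statistic for one sign.** Put
$$\mu=T/m,\qquad\rho=\frac{T}{2\int f_0}\asymp T,\qquad\beta=\min\{1,y\mu,y\sqrt\mu\}.$$
For a cell $Q$, let $\mathbb E_\pm$ be expectation under $\mathrm{Poi}(\rho(f_0\pm y\psi_Q))$ on $Q$. For $0<\omega\le1$, let $h(\Pi)=\exp(\mathrm i\omega\sum_{x\in\Pi}\psi_Q(x))$. Since $\psi_Q$ is odd under a reflection,
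$$\mathbb E_\pm h=\exp\Big(\rho\int(e^{\mathrm i\omega\psi_Q}-1)f_0\Big)\,e^{\pm\mathrm i\phi},\qquad\phi=\rho y\int\psi_Q\sin(\omega\psi_Q)\asymp y\mu\omega .$$
Take $\omega=c\min\{1,\mu^{-1/2},(y\mu)^{-1}\}$ with $c$ small. Then $\phi\asymp\beta$ and $\phi\le1$. The first factor has modulus at least $e^{-C\mu\omega^2}\gtrsim1$. So $|\mathbb E_+h-\mathbb E_-h|\ge4\eta$, where $\eta=c_2\beta$ for a constant $c_2>0$. Define
$$Z_Q=\mathrm{Re}\,\frac{2\eta\,(h-1)}{\mathbb E_+h-\mathbb E_-h},\qquad z_Q=\tfrac12(\mathbb E_+Z_Q+\mathbb E_-Z_Q).$$
Then $|Z_Q|\le1$ and $\mathbb E_\pm Z_Q=z_Q\pm\eta$. Since $Z_Q$ vanishes when $Q$ contains no point, its variance under either law is at most $L^2\min\{1,\mu\}$.

Set
$$S=\sum_{i=1}^K\sigma_i(Z_{Q_i}-z_{Q_i}),\qquad V=L^2K\min\{1,\mu\},\qquad u=\min\{V^{-1/2},(K\eta)^{-1}\}.$$
By (6), $\beta m\ge C_1n$. For $C_1$ large this gives
$$\eta m\ge1024\,n,\qquad K\eta\ge16 .\tag{10}$$

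**Step 3: true samples correlate with the signs.** Let $N$ be an independent Poisson variable of mean $T/2$. Chernoff's bound gives $\mathbb P(N>T)\le e^{-T/6}$. Fix $g$, and let $S'$ be $S$ evaluated on $Y_1',\dots,Y_N'$. These points have law $\mathrm{Poi}(\rho g)$. Thus $S'=K\eta+\sum_iX_i$, where the $X_i$ are independent, centered, bounded by $2$, and have total variance at most $V$.

It follows that $\mathbb E\cos(u\sum X_i)\ge1-u^2V/2\ge1/2$. For complex numbers in the unit disk, $|\mathrm{Im}\prod a_i|\le\sum|\mathrm{Im}\,a_i|$. Therefore
$$\Big|\mathbb E\sin\Big(u\sum X_i\Big)\Big|\le\sum_i|\mathbb E\sin(uX_i)|\le\frac{u^3}6\sum_i\mathbb E|X_i|^3\le\frac u3 .$$
Using $uK\eta\le1$ and (10), we obtain for every $g$
$$\mathbb E_g\sin(uS')\ge\tfrac12\sin(uK\eta)-u/3\ge uK\eta/8 .$$

On the event $E=\{N\le T\le\hat n\}$, evaluate $S$ on the outputs $Y_1,\dots,Y_N$. Suppose that (8) fails. Validity, including the independence of $(Y'_i)$ and $\hat n$ given $g$, yields
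$$\mathbb E[\mathbf 1_E\sin(uS)]\ge uK\eta/32-2\delta-e^{-T/6}.\tag{11}$$

**Step 4: the outputs cannot correlate this much.** Split $S=S_1+S_2$ into the terms of found and unfound bumps. Flipping all unfound signs preserves the joint law of $g$, $N$ and the sampler's randomness. It leaves the run unchanged and sends $S_2$ to $-S_2$. Since $|S_1|\le2F$, (9) and (10) give
$$\mathbb E[\mathbf 1_E\sin(uS)]=\mathbb E[\mathbf 1_E\sin(uS_1)\cos(uS_2)]\le16unK/m\le uK\eta/64 .$$
With (11), this shows that $uK\eta\le64(2\delta+e^{-T/6})$.

Put $\theta=\min\{1,y\sqrt{K\mu}\}$. The definitions of $u$, $V$ and $\beta$ give $uK\eta\gtrsim\theta$. Hence
$$\theta\le C(\delta+e^{-T/6}),\tag{12}$$
with $C$ independent of $C_1$.

Take $\delta_0=C_1^{-1/2}$, so that (7) gives $\theta\ge\sqrt{C_1}\,\delta$. By (6), $yT\ge C_1n$ and $K\mu\ge T/(64n)$. These give $\theta\ge T^{-1/2}$ and, as $y\le1$, also $T\ge C_1$. For $C_1$ large, these bounds contradict (12). This proves (8). ∎

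### A.3 Proof of Theorem 3

**(a)** Put $\delta_1=\max\{\delta,n^{-\alpha/(2-2\alpha)}\}$ if $\alpha<1/2$, and $\delta_1=1$ otherwise. In both cases
$$M=n^{1+2\alpha}\delta_1^{2-4\alpha}\ge n/\delta_1^2 .$$
Take the first level with $m\ge C_1n/\delta_1^2$. Let $y=c_1m^{-\alpha}$, $K=\lfloor m/(32n)\rfloor$ and $T=\lceil C'M\rceil$. For $C'$ large we have $T\ge m$. Also $Ty^2\asymp C'n\delta_1^2$, so
$$y\sqrt{Tm}\asymp\sqrt{C'}\,n,\qquad Ty^2K/m\asymp C'\delta_1^2 .$$
Thus (6) and (7) hold for a large constant $C'$. Apply Lemma 2(ii) with $f_0=f$.

**(b)** If $M\le n^{d/(d-t)_+}$, use (a) with $g=1$. This covers all $t\ge d/2$. Indeed, $M\le n^2$ when $\alpha\le1/2$, and $1+2\alpha\le1/(1-\alpha)_+$ when $\alpha>1/2$.

For $t<d/2$, take the first level with $m\ge n^{d/(d-t)}$. Let $f_0=1$, $K=m$, $T=\lceil C'm\rceil$ and $y=cm^{-t/d}$. Choose $c\le c_1$ so small that all the functions $1+yG$ lie in $\mathcal H(t,L')$. Then $y\sqrt{Tm}\gtrsim\sqrt{C'}\,n$ and $Ty^2\gtrsim C'$. Also $m\ge C_1n$ for large $n$. Lemma 2(i) applies for a large constant $C'$. ∎

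## Appendix B. Instance-optimality and the extension to Sobolev densities

Write $\ell=\log n$. For a given $T$, put
$$y_j=\frac{c_*n}{J\,W_j(T)},$$
and call a level $j_0<j\le J$ *active* if $y_j<B_j$.

**Lemma 3.** *Let $T\in[n,n^{1+2\alpha}]$ be an integer. Suppose that every active level satisfies*
$$TB_j^2\lesssim n\delta^2\ell^{-8},\qquad T\,e_j(y_j)^2\lesssim\delta^2\ell^{-5}.\tag{13}$$
*Then, for large $n$, MPS has $\mathbb P_f(\hat n\ge T)\ge1-1/n$.*

*Proof.* Apply (3) with $x=2\ell$ to the variables $(\Delta_{Q_i}-y_j)_+^2/B_j^2$. With probability at least $1-J/n^2\ge1-1/n$, all active levels satisfy
$$\hat e_j(y_j)^2\le2e_j(y_j)^2+(1+2\ell)B_j^2/k_j .$$
Since $k_j\gtrsim n\ell^{-2}$, this gives $T\hat e_j(y_j)^2\lesssim\delta^2\ell^{-5}$. Since $\pi_j^2\gtrsim\ell^{-4}$, it follows that $A_j(T)\le y_j$ for large $n$. At the other levels, $A_j(T)\le B_j\le y_j$. Summing gives (4). ∎

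### B.1 Proof of Theorem 2(c)

Put $n'=\lfloor n/\ell^2\rfloor$, $\delta'=\delta/\ell^3$ and $T=T^\star(f,n',\delta')$. For large $n$ we have $\delta'\le\delta_0$. Since $1\preceq f$, Theorem 3(a) gives
$$T\le C(n')^{1+2\alpha}\le n^{1+2\alpha}.$$
We may assume $T\ge n$. Fix a sampler that attains $T$ in Definition 1. We deduce (13) from its existence.

Fix an active level $j$, and a constant $c_3\le1$ with $c_3B_j\le c_1m_j^{-\alpha}$. We use Lemma 2 with $f_0=1$, budget $n'$, tolerance $\delta'$ and amplitude $c_3y$, where $y\in[y_j,B_j]$. For large $n$,
$$m_j\ge C_1n',\qquad c_3y\,W_j(T)\ge c_3c_*n/J\ge C_1n' .$$
Thus (6) holds for every integer $K\in[m_j/(64n'),m_j]$.

First take $y=B_j$ and $K=\lfloor m_j/(32n')\rfloor$. The sampler returns at least $T$ samples with probability at least $1/2$ at the constant function. By Lemma 2(ii), condition (7) must fail. Hence
$$TB_j^2\lesssim n'(\delta')^2\le n\delta^2\ell^{-8},\tag{14}$$
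which is the first part of (13).

Next we claim that
$$Ty^2\,v_j^f(y)\lesssim(\delta')^2\qquad\text{for all }y\in[y_j,B_j].$$
If $v_j^f(y)<1/(64n')$, this follows from (14). Otherwise take $K=m_jv_j^f(y)$. Each function $g=1+c_3yG$ has at most $K$ nonzero details, all at level $j$ and of size at most $y$. The target has $K$ details larger than $y$ at this level, so $g\preceq f$. The sampler therefore has $\mathbb P_g(\hat n\ge T)\ge1/2$ for every such $g$. By Lemma 2(i), condition (7) must fail again, which proves the claim.

Finally, $B_j/y_j$ is at most polynomial in $n$. Integrating the claim gives
$$T\,e_j(y_j)^2\le\int_{y_j}^{B_j}2Ty\,v_j^f(y)\,dy\lesssim(\delta')^2\log(B_j/y_j)\lesssim\delta^2\ell^{-5}.$$
Lemma 3 completes the proof. ∎

### B.2 Proof of Corollary 1

Let $T=\lceil n^{\gamma'}\rceil$.

**The guarantee for $\gamma'<\gamma$.** We use the Bramble–Hilbert and Sobolev inequalities in the following form (Brenner and Scott, 2008, Chapter 4). If $t>d/r$ and $Q$ is a cube of side $h$, some polynomial of degree less than $t$ approximates $f$ uniformly on $Q$ to within $Ch^{t-d/r}\|D^tf\|_{L^r(Q)}$.

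Applying this on the parent cells, as in (1), gives $\sum_Q\Delta_Q^r\lesssim m_j^{-\alpha r}$ at level $j$. Since $(\Delta-y)_+^2\le\Delta^ry^{2-r}$,
$$T\,e_j(y_j)^2\lesssim\ell^{r-2}\,T\,m_j^{-\alpha r-1}\big(W_j(T)/n\big)^{r-2}.$$
The right side is a power of $m_j$ for $m_j\le T$, and decreases for $m_j\ge T$. It is therefore largest at $m_j\asymp n$ or $m_j\asymp T$, so
$$T\,e_j(y_j)^2\lesssim\ell^{r-2}\Big[\big(T/n^{1+2\alpha}\big)^{r/2}+T^{r-2-\alpha r}/n^{r-2}\Big].$$
Both terms in the bracket decay polynomially in $n$. So does $TB_j^2/n\lesssim T/n^{1+2\alpha}$. Lemma 3 applies.

**The lower bound for $\gamma'>\gamma$.** Since $t\le R$, a function $g=1+yG$ with $K$ bumps at a level with $m$ cells satisfies
$$\|D^tg\|_{L^r}^r\lesssim K(ym^\alpha)^r .\tag{15}$$
If the right side tends to zero, then $y\le c_1m^{-\alpha}$ and $g\in\mathcal S$ for large $n$.

Suppose $\gamma=1+2\alpha$. Take the first level with $m\ge C_1n$, and let $K=\lfloor m/(32n)\rfloor$ and $y=m^{-\alpha}/\ell$. The right side of (15) tends to zero, while $y\sqrt{Tm}/n$ and $Ty^2K/m$ tend to infinity. Lemma 2(ii) gives the result at the constant function.

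Otherwise $\gamma=(r-2)/(r-2-\alpha r)$, and we may assume $\gamma'<1+2\alpha<2$. Take the first level with $m\ge T$, and let $y=C_1n/T$ and $K=\lceil mT/n^2\rceil$. Then $m/n\le K\le m$, $yT=C_1n$ and $Ty^2K/m\ge C_1^2$. The right side of (15) is of order $n^{r-2}/T^{r-2-\alpha r}$, which tends to zero. Thus (6) and (7) hold for large $n$, and Lemma 2(i) gives the result. ∎
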